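# The Asymptotic Approximation Threshold of Minimum Hitting Set of Bundles under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MINIMUM HITTING SET OF BUNDLES problem (MHSB), a bundle is a subset of a weighted ground set. One bundle must be picked from each of several sets of bundles so that the union is as cheap as possible. If every set has at most $N$ bundles and every element appears in at most $M$ sets, the algorithm of Angel, Bampis and Gourvès has ratio $N(1-(1-1/N)^M)$. We give a randomized algorithm whose expected ratio, as $N+M\to\infty$, is
$$(1+o(1))\,\frac{N}{\ln(N+M)}\,\Psi\Big(\frac{M\ln N}{N}\Big),$$
where $\Psi$ is an explicit concave function with $\Psi(\mu)\sim\mu$ at $0$ and $\Psi(\mu)\sim\ln\mu$ at infinity. For $M=N$, the ratio drops from about $(1-1/e)N$ to about $N\ln\ln N/\ln N$. Under the Unique Games Conjecture, improving the leading constant is NP-hard, whatever the relative growth of $N$ and $M$. For fixed $N$ and $M$ the algorithm can be made deterministic. We also show that the earlier ratio can be strictly improved for every fixed pair $N,M\ge2$.

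## 1 Introduction

An instance of MHSB consists of elements $\mathcal E=\{e_1,\dots,e_n\}$ with costs $c_i\ge0$, and of sets $S_1,\dots,S_m$. The members $b_j^1,b_j^2,\dots$ of $S_j$ are subsets of $\mathcal E$, called *bundles*. A solution selects a bundle from every $S_j$ and pays once for each element in the union of the selected bundles. The least possible cost is denoted by $OPT$.

We write MHSB$(N,M)$ for the instances in which each $S_j$ has at most $N$ bundles and each element appears in bundles of at most $M$ sets. The problem is trivial if $N=1$ or $M=1$, so we assume $N,M\ge2$.

### 1.1 Applications and earlier work

Angel, Bampis and Gourvès [2] introduced MHSB as a generalization of HITTING SET and gave two applications. In MULTIPLE-QUERY OPTIMIZATION, each database query has at most $N$ alternative plans, and each task is useful to at most $M$ queries. In MIN $k$-SAT, the elements are the clauses, $N=2$ and $M=k$. By rounding a linear program, they obtained a deterministic algorithm with ratio
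$$r_0(N,M)=N\big(1-(1-1/N)^M\big)\le\min\{N,M\}.$$
They proved that $r_0$ is the integrality gap of that program, and suggested trying semidefinite programming.

We know of no better bound in terms of $N$ and $M$ for general instances, although more is known in special cases. For MIN $k$-SAT, the ratio $r_0(2,k)$ is due to Bertsimas *et al.* [4], and Avidor and Zwick [3] improved it for $k=2,3$. Halperin [8] used semidefinite programming for vertex cover in hypergraphs, where the bundles are singletons. Gottschau and Leichter [7] studied interval bundles. Mizutani's algorithm for submodular cost allocation [12] gives ratio $N/2$ when all the bundles $b_j^l$ containing any given element have the same index $l$.

On the negative side, hypergraph vertex cover gives NP-hardness of the ratio $N-1-\epsilon$ for $N\ge3$ [6], and of $N-\epsilon$ [11] under Khot's Unique Games Conjecture (UGC) [9]. These bounds place no restriction on $M$, and say nothing when, for instance, $M=N$. A proof of the UGC has recently been announced [14]. We keep the conjecture as an explicit hypothesis.

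### 1.2 Contribution

Throughout, $\gamma$ is a standard normal variable and $L_s=\exp(\sqrt{2s}\,\gamma-s)$, so that $\mathbf E L_s=1$. Define
$$F(s,\mu)=s\,\mathbf E\big[1-e^{-(\mu/s)L_s}\big],\qquad \Psi(\mu)=\sup_{s>0}F(s,\mu),$$
$$r^*(N,M)=\frac{N}{\ln(N+M)}\,\Psi\Big(\frac{M\ln N}{N}\Big).$$

**Proposition 1.** *On $(0,\infty)$ the function $\Psi$ is smooth, with $\Psi'>0$ and $\Psi''<0$. Moreover $\Psi(\mu)\sim\mu$ as $\mu\to0$, and $\Psi(\mu)\sim\ln\mu$ as $\mu\to\infty$.*

Our main result is that, as $N+M\to\infty$, the ratio $(1+o(1))r^*$ can be achieved in expectation (Theorem 2), while under the UGC the ratio $(1-o(1))r^*$ is NP-hard (Theorem 1). The following table gives the asymptotic values of the two ratios.

| Regime | Ratio $r_0$ of [2] | New ratio $r^*$ |
|---|---|---|
| $M=o(N/\ln N)$ | $M$ | $M$ |
| $M\sim\mu N/\ln N$, $\mu$ fixed | $M$ | $M\,\Psi(\mu)/\mu$, where $\Psi(\mu)<\mu$ |
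| $M\sim\lambda N$, $\lambda$ fixed | $(1-e^{-\lambda})N$ | $N\ln\ln N/\ln N$ |
| $M\sim N^\alpha$, $\alpha>1$ fixed | $N$ | $(1-1/\alpha)N$ |
| $\ln M/\ln N\to\infty$ | $N$ | $N$ |

In the first and last rows, Theorem 1 shows that the leading term of $r_0$ was already optimal under the UGC. Even so, $r_0$ is never the exact answer: for all fixed $N,M\ge2$ we obtain a strictly smaller ratio, by a margin that we do not compute (Theorem 3). Both algorithms can be derandomized when $N$ and $M$ are fixed (Theorem 4).

Representing labels by orthogonal vectors, and favouring those with a large Gaussian projection, is an idea used for Unique Games by Charikar, Makarychev and Makarychev [5]. Our reduction follows the long-code scheme of Khot, Kindler, Mossel and O'Donnell [10] and uses a theorem of Mossel [13]. Raghavendra's theory [16] leads one to expect that a semidefinite program is optimal here, but it does not give the value of the ratio. Our contribution is a rounding and a test whose guarantees both evaluate to $r^*$.

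### 1.3 Organization of the paper

Section 2 proves the lower bound. Section 3 gives the relaxation, the two roundings and their derandomization. Section 4 returns to MIN $k$-SAT, and Section 5 lists open questions. Proposition 1 is proved in the Appendix.

## 2 Inapproximability

A unique game is a bipartite graph on $U\cup V$, regular on the side $U$, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. The UGC asserts that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games where a fraction $1-\zeta$ of the edges can be satisfied from games where at most a fraction $\zeta$ can.

Let $\bar\Phi(t)=\Pr[\gamma\ge t]$, and define $t_N$ by $\bar\Phi(t_N)=1/N$. We first state what the reduction gives, together with an entropy lemma used in its analysis. Both are proved after the theorem.

**Proposition 2.** *Fix $N$, $M$, an integer $1\le d\le N/2$, and a rational $x\in(1/N,1)$ with $x\ge d/N$. Put*
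$$\beta=\frac{d-1}{N-1},\qquad \rho=\sqrt{\frac{1-x}{x(N-1)}},\qquad W=\bar\Phi\Big(\frac{t_N-\rho\gamma}{\sqrt{1-\rho^2}}\Big).$$
*Under the UGC, it is NP-hard to approximate MHSB$(N,M)$ within any constant smaller than*
$$H=\frac1x\,\mathbf E\big[1-e^{-MdW}\big]-M\sqrt{10\beta\ln N}.\tag{1}$$

**Lemma 1.** *Let $d$ and $\beta$ be as above. Let $y\in\mathbb Z_N^R$ have density at most $N$ with respect to the uniform distribution, and let $B$ be an independent uniform $(d-1)$-subset of $\mathbb Z_N\setminus\{0\}$. Put $\omega_k=\mathbf 1[y_k=0]$ and $\omega'_k=\mathbf 1[y_k\in B]$. Given $\omega$, let $\omega''$ be zero where $\omega_k=1$ and have independent Bernoulli$(\beta)$ coordinates elsewhere. Then the laws of $(\omega,\omega')$ and $(\omega,\omega'')$ are at $\ell_1$-distance at most $\sqrt{10\beta\ln N}$.*

**Theorem 1.** *Assume the UGC. For every $\epsilon>0$ there is a $K$ such that, for all $N,M\ge2$ with $N+M\ge K$, it is NP-hard to approximate MHSB$(N,M)$ within $(1-\epsilon)r^*(N,M)$.*

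*Proof.* Take any sequence of pairs with $N+M\to\infty$, and let $\mu=M\ln N/N$. It suffices to find a subsequence on which suitable choices of $d$ and $x$ give $\liminf H/r^*>1-\epsilon$. We may assume that $\mu$ has a limit in $[0,\infty]$, and that $N$ is constant or tends to infinity.

Write $t=t_N$ and $t'=(t-\rho\gamma)/\sqrt{1-\rho^2}$. Then
$$NW=\frac{\bar\Phi(t')}{\bar\Phi(t)},\qquad \frac{t'^2-t^2}{2}=\frac{\rho^2t^2-2\rho t\gamma+\rho^2\gamma^2}{2(1-\rho^2)}.\tag{2}$$
We use the standard estimate $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$, and the facts $t_N^2\le2\ln N$ and $t_N^2\sim2\ln N$.

*Case 1: $\mu\to\mu_0<\infty$.* Here $N\to\infty$, $\ln(N+M)\sim\ln N$ and $r^*=\Theta(M)$. Fix $s>0$, and take $d=\lceil(\ln N)/s\rceil$ and $x=d/N$. The last term of (1) is $o(M)$. We have $Mx\sim\mu/s$ and $\rho^2t^2\to2s$, so (2) gives $NW\to L_s$ for each value of $\gamma$. Note that $MdW=Mx\cdot NW$.

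If $\mu_0>0$, bounded convergence gives $H\sim F(s,\mu_0)N/\ln N$, and we choose $s$ with $F(s,\mu_0)$ close to $\Psi(\mu_0)$. If $\mu_0=0$, Fatou's lemma gives $\liminf H/M\ge\mathbf EL_s=1$, while $r^*\sim M$.

*Case 2: $\mu\to\infty$.* Let $\theta=\ln\mu/\ln(N\mu)$. Since $N\mu=M\ln N\ge N$ eventually, we have $\ln(N\mu)\sim\ln(N+M)$, and so $r^*\sim\theta N$. Fix a small $\delta\in(0,1/4)$ and choose $x$ with
$$(1-2\delta)\theta N\le1/x\le(1-\delta)\theta N.$$
Eventually $1/N<x<1$, and $\rho^2\le1/(Nx)\le(1-\delta)\theta$.

If $\mu>N^{1/4}$, take $d=1$, so that the last term of (1) vanishes. Otherwise take $d=\lfloor Nx\rfloor$. Then $d\ge\ln N/(2\ln\mu)$ and $d=O(\ln N)$, and the last term of (1) is $O(\mu\sqrt N)=O(N^{3/4})=o(r^*)$. With either choice,
$$Md/N=\mu d/\ln N\ge\mu/(4\ln\mu).\tag{3}$$

We claim that $MdW\to\infty$ for each value of $\gamma$. If $N$ is constant, this holds because $\rho^2\le1-\delta$ keeps $W$ bounded away from zero. If $N\to\infty$, then $t'/t$ stays between two positive constants, and
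$$\frac{\rho^2t^2}{2(1-\rho^2)}\le(1-\delta)\frac{\theta}{1-\theta}\ln N=(1-\delta)\ln\mu .$$
The other terms in (2) are $O(\sqrt{\ln\mu})$. Thus $NW\ge\mu^{-1+\delta-o(1)}$, and (3) proves the claim. It follows that $H\ge(1-2\delta-o(1))r^*$. □

### Proof of Proposition 2

For a function $\varphi$ on a product space, $\mathrm{Inf}_k(\varphi)$ is the expected variance of $\varphi$ given all coordinates but the $k$th. Let $\Gamma_\rho(p,q)$ be the probability that two $\rho$-correlated standard normal variables exceed $\bar\Phi^{-1}(p)$ and $\bar\Phi^{-1}(q)$ respectively. We use the following case of [13, Theorem 1.14 and Proposition 1.15].

**Fact.** *Fix a pair of random bits that takes all four values with positive probability and has correlation in $[0,\rho]$, where $\rho<1$. Let $(\omega,z)$ consist of $R$ independent copies. For every $\eta>0$ there is a $\tau>0$, independent of $R$, such that all $\varphi,\chi:\{0,1\}^R\to[0,1]$ with $\max_k\mathrm{Inf}_k(\varphi)\le\tau$ satisfy*
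$$\mathbf E[\varphi(\omega)\chi(z)]\le\Gamma_\rho(\mathbf E\varphi,\mathbf E\chi)+\eta.$$

*The sets.* Call $f:\mathbb Z_N^R\to\mathbb Z_N$ *folded* if $f(y+a\mathbf 1)=f(y)+a$ for all $y$ and $a$. Given a unique game, create one set for each $v\in V$ and each orbit $\{y+a\mathbf 1:a\in\mathbb Z_N\}$. Its $N$ bundles correspond to the $N$ ways of defining a folded function on that orbit. A solution is thus a family of folded functions $(f_v)_{v\in V}$.

*The elements.* Consider the following law of a triple $(A,y,z)$. The set $A$ is a uniform $d$-subset of $\mathbb Z_N$, and $y\in\mathbb Z_N^R$ is uniform and independent of $A$. Independently for each $k$, the bit $z_k$ equals 1 if $y_k\in A$, and otherwise equals 1 with probability $(Nx-d)/(N-d)$. The vector $z$ has independent Bernoulli$(x)$ coordinates and is independent of $A$.

Now draw $u\in U$ uniformly, and draw $z$. Independently for $j=1,\dots,M$, draw a uniform neighbour $v_j$ of $u$, and a pair $(A_j,y^j)$ from its conditional law given $z$. Each outcome of this experiment is an element, whose cost is its probability. We put it in every bundle that enforces
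$$f_{v_j}(y^j\circ\pi_{uv_j})\in A_j\tag{4}$$
for some $j$, where $(y\circ\pi)_k=y_{\pi(k)}$. Adding a private element of cost zero to each bundle makes the bundles distinct. This is an instance of MHSB$(N,M)$ of polynomial size, and the cost of a solution is the probability that (4) holds for some $j$.

*Completeness.* Suppose $\ell$ satisfies a fraction $1-\zeta$ of the edges, and let $f_v(y)=y_{\ell(v)}$. If all the edges $uv_j$ are satisfied, (4) implies $z_{\ell(u)}=1$. Hence $OPT\le x+M\zeta$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\zeta$ of the edges. Fix a solution and $\eta>0$. With $v$ a random neighbour of $u$, define
$$G_u(z)=\Pr[f_v(y\circ\pi_{uv})\in A\mid z],\qquad \varphi_u(y)=\Pr_v[f_v(y\circ\pi_{uv})=0].$$
The cost is $\mathbf E[1-(1-G_u(z))^M]\ge\mathbf E[1-e^{-MG_u(z)}]$. Folding gives $\mathbf E\varphi_u=1/N$. The law of $(A,y,z)$ is unchanged when $A$ and $y$ are shifted by the same amount, so
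$$G_u(z)=N\Pr[0\in A,\ f_v(y\circ\pi_{uv})=0\mid z]=d\,\mathbf E[\varphi_u(y)\mid z,\ 0\in A].$$

Let $\omega_k=\mathbf 1[y_k=0]$ and $\bar\varphi_u(\omega)=\mathbf E[\varphi_u(y)\mid\omega]$. Given $0\in A$, the pairs $(\omega_k,z_k)$ are independent, with $\omega_k\le z_k$ and means $1/N$ and $x$. Their correlation is $\rho<1$. Let $\mathsf U$ be the operator $\mathsf U\varphi(z)=\mathbf E[\varphi(\omega)\mid z]$ for this law.

Apply Lemma 1 with $y$ drawn from the density $N\varphi_u$ and $A=\{0\}\cup B$. The vector $z$ is generated from $(\omega,\omega')$, and its density with respect to the Bernoulli$(x)$ product measure is $(N/d)G_u$. If we generate it by the same rule from $(\omega,\omega'')$, its density is $N\,\mathsf U\bar\varphi_u$. Applying a common random map cannot increase $\ell_1$-distance, and $d/N\le x$. Therefore
$$\mathbf E_z\big|G_u-d\,\mathsf U\bar\varphi_u\big|\le x\sqrt{10\beta\ln N}.\tag{5}$$

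Let $\mathsf T$ be the noise operator that resamples each coordinate with probability $\nu=\eta(1-\rho)/2$, and put $\hat G_u=\mathsf U\mathsf T^2\bar\varphi_u$. The operator $\mathsf U$ sends each orthonormal Fourier character of degree $k$ to $\rho^k$ times the corresponding character. Hence
$$\|\hat G_u-\mathsf U\bar\varphi_u\|_2\le\sup_k 2\nu k\rho^k\le\eta.\tag{6}$$
Take $\tau$ from the Fact, applied to the pair formed by a noisy copy of $\omega_k$ and by $z_k$. Call $u$ *good* if all the influences of $\mathsf T\bar\varphi_u$ are at most $\tau$.

Let $u$ be good, let $a\in[0,1]$, and put $\chi=\mathbf 1[\hat G_u>a]$ and $q=\mathbf E\chi$. Since $\Gamma_\rho(1/N,q)=\mathbf E\big[W\,\mathbf 1[\gamma\ge\bar\Phi^{-1}(q)]\big]$, the Fact yields
$$\mathbf E(\hat G_u-a)_+=\mathbf E[\hat G_u\chi]-aq\le\Gamma_\rho(1/N,q)-aq+\eta\le\mathbf E(W-a)_++\eta.$$
We also have $\mathbf E\hat G_u=\mathbf EW=1/N$. For $C=Md$ and $w\in[0,1]$,
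$$1-e^{-Cw}=Cw-\int_0^1C^2e^{-Ca}(w-a)_+\,da.$$
Thus $\mathbf E[1-e^{-Md\hat G_u}]\ge\mathbf E[1-e^{-MdW}]-Md\eta$. Combining this with (5) and (6), every good $u$ satisfies
$$\mathbf E_z[1-e^{-MG_u}]\ge xH-2Md\eta.$$

It remains to show that most vertices are good. Label each bad $u$ with a coordinate $k$ of influence greater than $\tau$. Conditioning on $\omega$ commutes with noise and does not increase influences, and influences are convex. So
$$\tau<\mathrm{Inf}_k(\mathsf T\varphi_u)\le\mathbf E_v\,\mathrm{Inf}_{\pi_{uv}^{-1}(k)}\big(\mathsf T\mathbf 1[f_v=0]\big).$$
For at least a fraction $\tau/2$ of the neighbours $v$, the last influence is at least $\tau/2$. The influences of $\mathsf T\mathbf 1[f_v=0]$ sum to at most $\sup_k k(1-\nu)^{2k}\le1/\nu$, so at most $2/(\nu\tau)$ of them are this large. Label $v$ with one of these coordinates at random, if there is one.

If a fraction $\eta$ of $U$ were bad, this labeling would satisfy an expected fraction at least $\eta\nu\tau^2/4$ of the edges. For $\zeta<\eta\nu\tau^2/4$ we conclude that $OPT\ge xH-(2Md+1)\eta$. Taking $\eta$ and then $\zeta$ small proves the proposition. □

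### Proof of Lemma 1

The case $d=1$ is trivial, so let $0<\beta\le1/2$. Write $D$ for relative entropy, identifying a Bernoulli law with its mean. Let $q_0$ be uniform on $\mathbb Z_N\setminus\{0\}$. We first show that every distribution $q$ on this set satisfies
$$\mathbf E_B\,D(q(B)\,\|\,\beta)\le5\beta\,D(q\,\|\,q_0).\tag{7}$$
Let $\psi(t)=t\ln t-t+1$, a convex function with $\psi(t)\le(t-1)^2$. For $a\in[0,1]$,
$$D(a\|\beta)=\beta\,\psi\Big(\frac a\beta\Big)+(1-\beta)\,\psi\Big(\frac{1-a}{1-\beta}\Big).$$
The first term has a double zero at $a=\beta$ and second derivative $1/a\ge1$, so it is at least $(a-\beta)^2/2$. The second term is at most $2(a-\beta)^2$. With Jensen's inequality this gives
$$D(q(B)\|\beta)\le5\beta\,\psi\big(q(B)/\beta\big)\le\frac5{N-1}\sum_{l\in B}\psi\big((N-1)q(l)\big).$$
Each $l$ lies in $B$ with probability $\beta$, and (7) follows.

Let $q_k$ be the conditional law of $y_k$ given $\omega$ and $y_1,\dots,y_{k-1}$. It does not depend on $B$. For fixed $B$, the chain rule and the convexity of $D$ bound the relative entropy of $(\omega,\omega')$ with respect to $(\omega,\omega'')$ by $\mathbf E\sum_{k:\omega_k=0}D(q_k(B)\|\beta)$. By convexity and (7), for random $B$ this relative entropy is at most
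$$5\beta\,\mathbf E\sum_{k:\omega_k=0}D(q_k\|q_0)\le5\beta\,D(\text{law of }y\,\|\,\text{uniform})\le5\beta\ln N.$$
The first inequality here is the chain rule again. Pinsker's inequality completes the proof. □

## 3 Approximation algorithms

### 3.1 A semidefinite relaxation

We attach a vector $\mathbf u_{j,l}$ to each bundle and a vector $\mathbf v_i$ to each element, and call the following program SDP.
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_i c_i\|\mathbf v_i\|^2\\ \text{subject to}\quad&\textstyle\sum_l\|\mathbf u_{j,l}\|^2=1&&\text{for all }j,\\&\langle\mathbf u_{j,l},\mathbf u_{j,l'}\rangle=0&&\text{for all }j\text{ and }l\ne l',\\&\langle\mathbf v_i,\mathbf u_{j,l}\rangle=\|\mathbf u_{j,l}\|^2&&\text{whenever }e_i\in b_j^l.\end{aligned}$$
Its value is at most $OPT$: give one fixed unit vector to the selected bundles and their elements, and the zero vector to the rest.

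**Remark 1.** We describe the algorithms in exact real arithmetic, as is customary. SDP has a feasible positive definite Gram matrix: take all the $\mathbf u_{j,l}$ nonzero and orthogonal, and let $\mathbf v_i$ be a new unit vector plus the vectors of all bundles containing $e_i$. A feasible solution with exponentially small error in the objective can therefore be found in polynomial time. Our analyses apply to every feasible solution.

Put $p_{j,l}=\|\mathbf u_{j,l}\|^2$ and $x_i=\|\mathbf v_i\|^2$. We pad each set to $N$ indices with zero vectors; these indices will never be selected. Let $\bar{\mathbf u}_{j,l}$ be the normalization of $\mathbf u_{j,l}$, or a new orthogonal unit vector if $p_{j,l}=0$. Both roundings draw one standard Gaussian vector $\mathbf g$ and use $\xi_{j,l}=\langle\mathbf g,\bar{\mathbf u}_{j,l}\rangle$. For fixed $j$, these are independent standard normal variables.

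To prove a ratio $r$, it suffices to show that each $e_i$ enters the solution with probability at most $rx_i$. When $e_i$ is fixed, we write $x=x_i$ and $I_j=\{l:e_i\in b_j^l\}$. If $x=0$, all the bundles containing $e_i$ have $p_{j,l}=0$ and are never selected. Otherwise let $\gamma=\langle\mathbf g,\mathbf v_i\rangle/\sqrt x$. The constraints and Bessel's inequality give
$$\mathbf E[\gamma\,\xi_{j,l}]=\sqrt{p_{j,l}/x}\quad(l\in I_j),\qquad\sum_{l\in I_j}p_{j,l}\le x.\tag{8}$$

Both roundings also use a parameter $\kappa>1$ and the weight function
$$w(a)=\max\{0,\ 1+\kappa(a-1)\}.$$
It is convex, vanishes for $a\le1-1/\kappa$, and satisfies
$$w(a)\le\kappa a\quad(a\ge0),\qquad\sum_{l=1}^Nw(Np_{j,l})\ge\sum_{l=1}^N\big(1+\kappa(Np_{j,l}-1)\big)=N.\tag{9}$$

### 3.2 Rounding by exponential tilting

The algorithm T-ROUNDING has parameters $\kappa>1$ and $\delta\in(0,1/4)$. Let
$$\tau=(1-\delta)\ln N,\qquad t=\sqrt{2\tau},\qquad h=(\ln N)^2/N.$$
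The *default* bundle of $S_j$ is a fixed bundle with the largest $p_{j,l}$. The set is *heavy* if this value is at least $h$, and *light* otherwise.

1. Solve SDP and draw $\mathbf g$.
2. In each heavy set, select the default bundle.
3. In each light set, compute
$$Y_{j,l}=(1+\delta)\,\frac{w(Np_{j,l})}{N}\,e^{t\xi_{j,l}-\tau}\,\mathbf 1\big[|\xi_{j,l}-t|\le\sqrt t\,\big],\qquad Z_j=\sum_lY_{j,l}.$$
4. Independently for each light set, select $b_j^l$ with probability $Y_{j,l}/\max\{1,Z_j\}$. We call this a *regular* selection. With the remaining probability, select the default bundle.

The analysis rests on two statements, proved after the theorem. For $\mu>0$ let $\kappa(\mu)=\Psi(\mu)/(\mu\Psi'(\mu))$, which exceeds 1 by Proposition 1.

**Proposition 3.** *Fix $\delta$. If $N$ is large and $\kappa\le N^{\delta/4}$, then every light set satisfies $Y_{j,l}\le N^{-\delta/2}$ for all $l$, and $\Pr[Z_j<1]\le\exp(-\Omega(\delta^2N^{\delta/2}))$.*

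**Lemma 2.** *Let $\mu,s,\epsilon>0$ and $\kappa(\mu)\le\kappa\le(1+\epsilon)\kappa(\mu)$. For any finitely many $a_k>0$ and $\theta_k\ge0$ with $\sum_k\theta_k\le1$,*
$$s\,\mathbf E\Big[1-\exp\Big(-\frac\mu s\sum_k\theta_k\frac{w(a_k)}{a_k}L_{sa_k}\Big)\Big]\le(1+\epsilon)\Psi(\mu),$$
*where all the $L_{sa_k}$ are functions of the same $\gamma$.*

**Theorem 2.** *For every $\epsilon'>0$ there is a $K$ such that, for all $N,M\ge2$ with $N+M\ge K$, MHSB$(N,M)$ has a randomized algorithm with expected ratio at most $(1+\epsilon')r^*(N,M)$. Its running time is polynomial in $N$, $M$ and the size of the instance.*

*Proof.* Fix $\epsilon\in(0,1/4)$, and let $\mu=M\ln N/N$ and $\alpha=\ln M/\ln N$. We obtain the ratio $(C_\epsilon+o(1))r^*$, where $C_\epsilon\to1$ as $\epsilon\to0$. Asymptotic notation refers to $N+M\to\infty$ with $\epsilon$ fixed, and is uniform over instances and elements.

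In two extreme ranges we run the algorithm of [2], whose ratio is at most $\min\{N,M\}$. If $\mu\le\epsilon$, then $\ln(N+M)\sim\ln N$, and concavity gives $r^*\ge(1-o(1))M\Psi(\epsilon)/\epsilon$. If $\alpha\ge1/\epsilon$, then $\mu\ge M^{1-\epsilon}\ln2$, and so $r^*\ge(1-\epsilon-o(1))N$. Both bounds suffice.

Now let $\mu>\epsilon$ and $\alpha<1/\epsilon$. Then $N\to\infty$ and $r^*=\Omega(N/\ln N)$. We run T-ROUNDING with parameters, specified below, to which Proposition 3 applies.

Fix an element. If $x\ge h$, its probability of entering the solution is at most $1\le x/h=o(r^*)\,x$. So assume $x<h$. By (8), the element is not in the default bundle of a heavy set. It can be in the default bundle of a light set only if $x\ge1/N$. By Proposition 3, selections that are not regular therefore contribute at most $xNM\exp(-N^{\Omega(1)})=o(x)$. It remains to bound the probability $P$ that some regular selection contains the element. Below, $j$ ranges over the light sets in which it appears.

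*Case A: $\alpha\le1+\epsilon/5$.* Take $\delta=\epsilon$ and $\kappa\in[\kappa(\mu),(1+\epsilon)\kappa(\mu)]$. Remark 2 in the Appendix shows that such a $\kappa$ can be computed and that $\kappa=O(\mu)$. In particular $\kappa\le N^{\epsilon/5+o(1)}$.

Let $\pi_j=\sum_{l\in I_j}Y_{j,l}$. The selections are independent given $\mathbf g$, and $0\le e^{-\pi}-(1-\pi)_+\le\pi^2$ for $\pi\ge0$. Hence
$$P\le\mathbf E\Big[1-\prod_j(1-\pi_j)_+\Big]\le\mathbf E\big[1-e^{-\sum_j\pi_j}\big]+\sum_j\mathbf E\pi_j^2.\tag{10}$$
By (8) and (9), $\mathbf E\pi_j\le2\kappa x$. The terms of $\pi_j$ are independent and at most $N^{-\epsilon/2}$, so
$$\sum_j\mathbf E\pi_j^2\le xM\big(4\kappa^2h+2\kappa N^{-\epsilon/2}\big)\le xN^{1-\epsilon/10+o(1)}=o(r^*)\,x.$$

For the first term of (10), discard the indices with $p_{j,l}=0$, and put $s=\tau/(Nx)$ and $a_{j,l}=Np_{j,l}$. By (8), for $l\in I_j$,
$$\mathbf E[e^{t\xi_{j,l}-\tau}\mid\gamma]=L_{\tau p_{j,l}/x}=L_{sa_{j,l}}.$$
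The numbers $\theta_{j,l}=p_{j,l}/(Mx)$ with $l\in I_j$ have total at most 1. Also $(1+\epsilon)Mx=(1-\epsilon^2)\mu/s$. Dropping the indicator from $Y_{j,l}$, we get
$$\mathbf E\Big[\sum_j\pi_j\,\Big|\,\gamma\Big]\le\frac\mu s\sum_j\sum_{l\in I_j}\theta_{j,l}\frac{w(a_{j,l})}{a_{j,l}}L_{sa_{j,l}}.$$
By Jensen's inequality given $\gamma$, followed by Lemma 2, the first term of (10) is at most
$$\frac{(1+\epsilon)\Psi(\mu)}s=\frac{1+\epsilon}{1-\epsilon}\cdot\frac{N\Psi(\mu)}{\ln N}\,x\le\frac{1+\epsilon}{1-\epsilon}\Big(1+\frac\epsilon5+o(1)\Big)r^*x.$$

*Case B: $1+\epsilon/5<\alpha<1/\epsilon$.* Here $r^*\sim(1-1/\alpha)N$. Take $\delta=\epsilon^2$ and $\kappa=1/\delta$, and let
$$\theta=1-\frac{1-2\delta}\alpha,\qquad\text{so that}\qquad\frac\epsilon6\le\theta\le(1+10\epsilon)\Big(1-\frac1\alpha\Big).$$
If $x\ge(1-\delta)/(\theta N)$, then $P\le1\le x\theta N/(1-\delta)$, which suffices.

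Suppose that $x$ is smaller. A bundle can be selected regularly only if $p_{j,l}>(1-\delta)/N$. By (8), each $I_j$ contains at most $1/\theta$ such indices. For each of them, $\xi_{j,l}=\rho\gamma+\xi'$, where $\rho^2=p_{j,l}/x>\theta$ and $\xi'$ is a centred normal variable of variance less than $(1-2\delta)/\alpha$. When $\gamma\le\sqrt t$, a regular selection of this bundle requires $\xi'\ge t-2\sqrt t$. Therefore
$$P\le\bar\Phi(\sqrt t)+\frac M\theta\exp\Big(-\frac{\alpha(t-2\sqrt t)^2}{2(1-2\delta)}\Big)=o(1)+M^{1-\frac{1-\delta}{1-2\delta}+o(1)}=o(1).$$
Since $P=0$ unless $x>(1-\delta)/N$, we obtain $P\le o(N)\,x=o(r^*)\,x$. □

### Proof of Proposition 3

By (9), in a light set we have
$$Y_{j,l}\le2\kappa h\exp(\tau+t^{3/2})=\kappa N^{-\delta+o(1)}\le N^{-\delta/2}.$$
Multiplying the standard normal density by $e^{t\xi-\tau}$ shifts its mean to $t$. Using (9) again, for large $N$,
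$$\mathbf EZ_j\ge(1+\delta)\Pr[|\gamma|\le\sqrt t\,]\ge1+\delta/2.$$
The Chernoff bound for independent variables in $[0,N^{-\delta/2}]$ gives the result. □

### Proof of Lemma 2

We show that the worst mixture has a single term. Terms with $w(a_k)=0$ can be discarded. For $a>1-1/\kappa$, let $\sigma=\sqrt{2sa}$, which ranges over an interval $(\sigma_0,\infty)$ with $\sigma_0>0$. Put
$$X_\sigma=\frac\mu s\,\frac{w(a)}a\,L_{sa}=A(\sigma)\,e^{\sigma\gamma-\sigma^2/2},\qquad A(\sigma)=\frac\mu s\Big(\kappa-\frac{2s(\kappa-1)}{\sigma^2}\Big).$$
The function $A$ is positive, bounded and concave, and tends to 0 at $\sigma_0$. Hence $Q(\sigma)=\mathbf E[1-e^{-X_\sigma}]$ tends to 0 at both ends of the interval, and has a maximizer $\sigma_*$. Write $X_*=X_{\sigma_*}$, viewed as a function of $\gamma$, and define
$$\Lambda(\sigma)=\mathbf E[e^{-X_*}X_\sigma]=A(\sigma)\,\mathbf E\big[e^{-X_*(\gamma+\sigma)}\big].$$
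The function $e^{-X_*}$ is log-concave, and a convolution of log-concave functions is log-concave [15]. So $\Lambda$ is log-concave. Since $\Lambda'(\sigma_*)=Q'(\sigma_*)=0$, the point $\sigma_*$ also maximizes $\Lambda$. For $X=\sum_k\theta_kX_{\sigma_k}$, the concavity of $1-e^{-X}$ now gives
$$\mathbf E[1-e^{-X}]\le Q(\sigma_*)+\mathbf E[e^{-X_*}(X-X_*)]=Q(\sigma_*)+\sum_k\theta_k\Lambda(\sigma_k)-\Lambda(\sigma_*)\le Q(\sigma_*).$$
Finally, let $a$ correspond to $\sigma_*$. Bounding $\Psi$ by its tangent at $\mu$, we obtain
$$sQ(\sigma_*)=\frac{F(sa,\mu w(a))}a\le\frac{\Psi(\mu w(a))}a\le\frac{\Psi(\mu)}a\Big(1+\frac\kappa{\kappa(\mu)}(a-1)\Big)\le\frac{\kappa}{\kappa(\mu)}\Psi(\mu).$$
This is at most $(1+\epsilon)\Psi(\mu)$. □

### 3.3 A gain for every $N$ and $M$

Let $J(y)=1-(1-y)^M$, so that $r_0=NJ(1/N)>1$. Take $\kappa=r_0/J'(1/N)$, which exceeds 1 by strict concavity, and put $q_{j,l}=w(Np_{j,l})/\sum_kw(Np_{j,k})$.

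The algorithm P-ROUNDING has a parameter $\delta\in(0,1/2]$. It solves SDP, draws $\mathbf g$, and independently for each $j$ selects $b_j^l$ with probability
$$q_{j,l}\Big(1+\delta\Big(\cos\xi_{j,l}-\sum_kq_{j,k}\cos\xi_{j,k}\Big)\Big).$$
We use the cosine because jointly normal standard variables $\xi,\xi'$ with any correlation $\rho$ satisfy
$$\mathrm{Cov}(\cos\xi,\cos\xi')=e^{-1}(\cosh\rho-1)\ge0.\tag{11}$$

**Theorem 3.** *For all fixed $N,M\ge2$ there are $\delta,\eta>0$ such that P-ROUNDING has expected ratio at most $r_0(N,M)-\eta$.*

*Proof.* Fix an element. If $x<(1-1/\kappa)/N$, it is never selected. If $x>1$, its probability is at most $x$. So let $x$ lie between these bounds. By adding dummy sets with $I_j=\emptyset$, we may consider exactly $M$ sets.

The probability $P$ that the element is selected depends only on its *configuration*. This consists of $x$, the $p_{j,l}$, the $I_j$, and the covariance matrix of $\gamma$ and the $\xi_{j,l}$. The configurations that satisfy (8), and have $\xi_{j,1},\dots,\xi_{j,N}$ independent for each $j$, form a compact set.

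Given $\mathbf g$, the bundle selected in $S_j$ contains the element with probability $y_j+\delta D_j$, where $y_j=\sum_{l\in I_j}q_{j,l}$, $\mathbf ED_j=0$ and $|D_j|\le2$. Hence, uniformly over configurations, $P=P_0-\delta^2B+O(\delta^3)$, where
$$P_0=1-\prod_j(1-y_j),\qquad B=\sum_{j<j'}\mathbf E[D_jD_{j'}]\prod_{k\ne j,j'}(1-y_k).$$
Both $P_0$ and $B$ are continuous in the configuration.

The function $w$ is nondecreasing and superadditive. So (8) and (9) give $y:=\max_jy_j\le w(Nx)/N=1/N+\kappa(x-1/N)$, and
$$P_0\le J(y)\le J(1/N)+J'(1/N)(y-1/N)\le r_0x.$$

Suppose that $P_0=r_0x$. Then $y=1/N$, $x=1/N$, and every $y_j$ equals $1/N$. It follows that $\sum_{l\in I_j}w(Np_{j,l})\ge1\ge\sum_{l\in I_j}Np_{j,l}$. Since $w(a)<a$ on $(0,1)$, each $I_j$ has one index $l_j$ with $p_{j,l_j}=q_{j,l_j}=1/N$, and its other indices have $p_{j,l}=0$. By (8), $\xi_{j,l_j}=\gamma$, so the other $\xi_{j,k}$ are independent of $\gamma$. Thus
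$$D_j=\frac1N\Big(\Big(1-\frac1N\Big)\cos\gamma-\sum_{k\ne l_j}q_{j,k}\cos\xi_{j,k}\Big),$$
and (11) gives $\mathbf E[D_jD_{j'}]\ge N^{-2}(1-1/N)^2\,\mathrm{Var}(\cos\gamma)$.

Consequently there is a $b>0$ such that $B>b$ whenever $P_0=r_0x$. By compactness, there is a $b'>0$ such that $r_0x-P_0\ge b'$ whenever $B\le b$. Every configuration therefore satisfies
$$r_0x-P\ge\min\{\delta^2b,\ b'-O(\delta^2)\}-O(\delta^3).$$
For a small fixed $\delta$, this is at least some $\eta\in(0,r_0-1)$. As $x\le1$, we get $P\le(r_0-\eta)x$. □

### 3.4 Derandomization

**Theorem 4.** *For fixed $N$, $M$ and $\eta'>0$, the ratios of Theorems 2 and 3 are achieved, up to an additive $\eta'$, by deterministic polynomial-time algorithms.*

*Proof.* The algorithm of [2] is deterministic, so consider T-ROUNDING or P-ROUNDING. Replace each coordinate of $\mathbf g$ by $k^{-1/2}$ times a sum of $k$ uniform signs, where the family of all the signs is $k$-wise independent. We claim that, as $k\to\infty$, the resulting change in the selection probability of an element tends to zero, uniformly over instances and elements.

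Suppose not, and take counterexamples with $k\to\infty$. Only $NM$ unit vectors $\bar{\mathbf u}_{j,l}$ matter for one element. Pass to a subsequence on which their Gram matrix and the $p_{j,l}$ converge, while the $I_j$, the default indices and the list of heavy sets are constant.

For large $k$, a joint moment of fixed order of the $\xi_{j,l}$ is the same as with fully independent signs. Every sign has coefficients of size at most $k^{-1/2}$, so this moment converges to the corresponding Gaussian moment. By the method of moments, the original and the modified vectors $(\xi_{j,l})$ have the same Gaussian limit in law. The conditional selection probability is bounded, and is continuous in $(p,\xi)$ except where some $\xi_{j,l}=t\pm\sqrt t$. That set has probability zero in the limit. So the two selection probabilities have the same limit, a contradiction.

An element can be selected only if $x_i\ge(1-1/\kappa)/N$. Hence a large enough constant $k$ increases the ratio by at most $\eta'$. For constant $k$, the signs have a sample space of polynomial size [1]. At each point of this space, the selections in different sets are independent, and we fix them by conditional expectations as in [2, Section 3.3]. We return the cheapest solution found. □

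### 3.5 Integrality gap

By (8), the numbers $p_{j,l}$ and $x_i$ are feasible for the linear program of [2]. All the guarantees in Theorem 2 thus hold relative to the value of SDP, whose integrality gap is therefore at most $(1+o(1))r^*$. If the UGC holds and P $\ne$ NP, the gap is also at least $(1-o(1))r^*$. Otherwise the value of SDP would distinguish the two cases of the reduction in Section 2.

## 4 About MIN $k$-SAT

View each $S_j$ as a variable $h_j$ with at most $N$ values, and each element as the clause $\bigvee_j(h_j\in I_j)$. Then MHSB$(N,k)$ is weighted MIN $k$-SAT over $N$-valued variables, with literals of the form "$h_j\in I$". Under the UGC, Theorems 1 and 2 determine the leading term of its approximation threshold as $N+k\to\infty$.

For Boolean variables, $r^*(2,k)\to2$, so Theorem 2 adds nothing. Theorems 3 and 4 do give, for each fixed $k\ge2$, a deterministic ratio strictly below the $2(1-2^{-k})$ of [2, 4]. We claim no improvement on [3] for $k=2,3$.

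## 5 Concluding remarks

Semidefinite programming improves the ratio of [2] by an unbounded factor when $M\ln N/N\to\infty$ and $M\le N^{1+o(1)}$. Assuming the UGC and P $\ne$ NP, the new ratio has the best possible leading term in every regime with $N+M\to\infty$. We have not determined its lower-order terms, nor the exact threshold for small $N$ and $M$. It would also be useful to have a derandomization that stays polynomial when $N$ and $M$ grow with the instance.

## Appendix

### Proof of Proposition 1

*Asymptotics.* We have $F(s,\mu)\le\min\{s,\mu\}$. By dominated convergence, $F(1,\mu)/\mu\to1$ as $\mu\to0$. Hence $\Psi(\mu)\sim\mu$ at 0.

For $\theta\in(0,1)$, the inequality $1-e^{-y}\le y^\theta$ gives
$$F(s,\mu)\le s\,(\mu/s)^\theta e^{-\theta(1-\theta)s}.\tag{12}$$
Fix $\delta\in(0,1)$ and let $\mu\to\infty$. For $s\ge(1+\delta)\ln\mu$, taking $\theta=\delta/(2+2\delta)$ gives $F(s,\mu)\le se^{-\theta^2s}=O_\delta(1)$. For smaller $s$ we have $F(s,\mu)\le(1+\delta)\ln\mu$. Conversely, if $s=(1-\delta)\ln\mu$, then $(\mu/s)L_s\to\infty$ for each value of $\gamma$, so $F(s,\mu)\sim s$. Hence $\Psi(\mu)\sim\ln\mu$.

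*Concavity.* By (12), $F(\cdot,\mu)$ tends to zero at $0$ and at $\infty$, so it attains its maximum. We show that the Hessian of $F$ is negative definite at every point where $F_s=0$. Subscripts denote partial derivatives.

Let $u(s,\lambda)=\mathbf E[1-e^{-\lambda L_s}]$, so that $F=su$ at $\lambda=\mu/s$. In the variable $y=\ln\lambda$, the function $u$ is a Gaussian convolution and satisfies $u_s=u_{yy}-u_y=\lambda^2u_{\lambda\lambda}$. The function
$$v=-u_s=-\lambda^2u_{\lambda\lambda}=\mathbf E\big[(\lambda L_s)^2e^{-\lambda L_s}\big]\in(0,1)$$
satisfies the same equation. Let $\ell(y)=\ln v(s,e^y)$. Differentiation gives
$$F_s=u-\lambda u_\lambda-sv,\qquad F_{\mu\mu}=\frac{u_{\lambda\lambda}}s<0,\qquad F_{s\mu}=u_{s\lambda}-\frac\lambda su_{\lambda\lambda},$$
$$F_{ss}=2u_s+su_{ss}-2\lambda u_{s\lambda}+\frac{\lambda^2}su_{\lambda\lambda}.$$
Therefore
$$F_{ss}F_{\mu\mu}-F_{s\mu}^2=\frac2su_su_{\lambda\lambda}+u_{ss}u_{\lambda\lambda}-u_{s\lambda}^2=\frac{v^2}{\lambda^2}\Big(\frac2s+\ell''-\ell'\Big).\tag{13}$$

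The function $e^\ell$ is the convolution of the log-concave function $\exp(2y-e^y)$ with a normal density of variance $2s$, so $\ell$ is concave [15]. Also, $e^{\ell(y)+y^2/(4s)}$ is the Laplace transform of a positive function, and is therefore log-convex. Thus $\ell''\ge-1/(2s)$.

Next, $u-\lambda u_\lambda$ has derivative $v$ with respect to $y$, and vanishes as $y\to-\infty$. If $F_s=0$ and $\ell'(y)>0$, the concavity of $\ell$ gives
$$sv=u-\lambda u_\lambda=\int_{-\infty}^ye^{\ell(z)}\,dz\le\frac v{\ell'(y)}.$$
So $\ell'\le1/s$ whenever $F_s=0$. At such a point the bracket in (13) is at least $1/(2s)$, and the Hessian is negative definite.

Every critical point of $F(\cdot,\mu)$ is thus a strict local maximum. Hence there is exactly one, $s(\mu)$, and it is smooth in $\mu$ by the implicit function theorem. Evaluating at this point,
$$\Psi'=F_\mu=u_\lambda>0,\qquad\Psi''=F_{\mu\mu}-F_{s\mu}^2/F_{ss}<0.\qquad\square$$

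**Remark 2.** Fix $\epsilon>0$ and let $\mu\ge\epsilon$. For large $\mu$, concavity gives
$$\Psi'(\mu)\ge\frac{\Psi(\mu^2)-\Psi(\mu)}{\mu^2}\sim\frac{\ln\mu}{\mu^2}.$$
By continuity, $\kappa(\mu)=O(\mu)$ and $\Psi'(\mu)=\Omega(\mu^{-2})$ on the whole range. Inequality (12) with $\theta=1/2$ gives $s(\mu)=O(\ln(2+\mu))$, and so $|\Psi''|\le|F_{\mu\mu}|\le s(\mu)/\mu^2=O(1)$. A difference quotient, with step a small multiple of $\mu^{-2}$, therefore determines $\Psi'(\mu)$ and $\kappa(\mu)$ to any fixed relative accuracy. It needs values of $\Psi$ only to inverse-polynomial accuracy, which numerical integration and a grid search over $s$ provide in polynomial time.
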